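# Adaptive Estimation of Tree Ensembles in General Dimensions by Fractional Range Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dyadic CART and the Optimal Regression Tree of Chatterjee and Goswami are polynomial time estimators whose risk competes with the best single decision tree. In this article we give an estimator that competes with the best *sum* of decision trees. We work on a lattice of $N$ points in any fixed dimension $d\ge2$, with independent subgaussian noise whose scale $\sigma$ is known up to a constant. The estimator solves a convex quadratic program of polynomial, though large, size. It satisfies an oracle inequality with leading constant one, in which a sum of $k$ polynomial pieces on arbitrary overlapping rectangles costs $O\big(\sigma^2k\{\log N+(\log k)^{d-1}\}/N\big)$. Thus only one logarithm of the sample size appears, whatever the dimension. For $d\ge3$ this is the minimax rate whenever $k\le\exp\{(\log N)^{1/(d-1)}\}$. If the rectangles have bounded aspect ratio and overlap at most $T$ times, $\log k$ may be replaced by $\log T$. The same inequality implies the oracle bounds for single trees, up to constants. For $d\ge3$ and unrestricted ensembles with larger $k$, a logarithmic gap to the minimax rate remains.

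## 1. Introduction

Dyadic CART, due to Donoho (1997), minimizes a penalized sum of squares over recursive dyadic partitions. Chatterjee and Goswami (2021) extended it to polynomial fits in general dimensions and introduced the Optimal Regression Tree (ORT), which searches over all decision trees. Their main theorem bounds the risk of these estimators by the best tradeoff between approximation error and $\sigma^2\log N/N$ times the number of leaves.

Boosting and related methods fit sums of trees, and such sums can be far more economical. An additive function with $k$ steps may need order $k^d$ leaves when written as one tree; see Tan, Agarwal and Yu (2022) for the statistical consequences. It is therefore natural to seek an oracle bound that counts the leaves of an ensemble. Exhaustive search achieves this, by the union of subspaces theorem of Chatterjee and Goswami. The obstacle is computation: overlapping rectangles can cancel one another, and the dynamic program behind ORT no longer applies.

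We prove such an oracle bound for a polynomial time estimator and apply it to two function classes.

- **Arbitrary tree ensembles.** For a sum of $k$ weighted rectangle indicators, the best published polynomial time guarantee we know follows from Donoho and Johnstone (1994). The signal has $O(k\log^dN)$ nonzero tensor Haar coefficients, so thresholding has risk $O(\sigma^2k\log^{d+1}N/N)$. Penalties on mixed differences were studied by Fang, Guntuboyina and Sen (2021) and Ortelli and van de Geer (2021). The latter obtain $k^{2-1/d}\log^2N/N$ for $k$ jumps on a regular grid. Our bound is $\sigma^2k\{\log N+(\log k)^{d-1}\}/N$, with no condition on the positions, shapes or weights of the rectangles. It saves at least two logarithms over the thresholding bound, and all $d$ excess logarithms when $(\log k)^{d-1}\le\log N$.

- **Ensembles of fat partitions.** For $d\ge3$, Chatterjee and Goswami obtain the rate $k\log N/N$ for one partition into rectangles of bounded aspect ratio. We obtain it for sums of up to $\exp\{(\log N)^{1/(d-1)}\}$ such partitions, with any total number $k$ of rectangles.

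### 1.1. Problem Setting and Definitions

Fix integers $d\ge2$ and $r\ge0$. Positive constants $c,C$ depend only on $d,r$ and may change between occurrences. For $n\ge2$ let $L_{d,n}=\{1,\dots,n\}^d$, $N=n^d$ and $h=\lceil\log_2n\rceil$. We observe
$$y=\theta^*+\sigma Z\in\mathbb R^{L_{d,n}},$$
where the $Z_i$ are independent and $\mathbb Ee^{tZ_i}\le e^{t^2/2}$ for all real $t$. Put $\mathrm{MSE}(\hat\theta,\theta^*)=N^{-1}\mathbb E\|\hat\theta-\theta^*\|^2$. The orthogonal projection onto a subspace $S$ is denoted by $O_S$.

An interval is a set $I=(a,b]=\{a+1,\dots,b\}$ with $0\le a<b\le n$. Its endpoints are $a$ and $b$, and an integer $t$ *cuts* $I$ if $a<t<b$. Let $\mathbb R^I\subset\mathbb R^n$ be the vectors supported on $I$. Let $\mathcal F_I\subset\mathbb R^I$ be those that agree on $I$ with a polynomial of degree at most $r$. For a rectangle $R=K_1\times\dots\times K_d$, put $\mathcal F_R=\bigotimes_i\mathcal F_{K_i}$ and $\theta_R=\theta\mathbf 1_R$.

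Define $k_{\rm ens}(\theta)$ as the least $k\ge1$ for which
$$\theta=\theta^{(1)}+\dots+\theta^{(k)},\qquad\theta^{(m)}\in\mathcal F_{R_m},\tag{1.1}$$
for some rectangles $R_1,\dots,R_k$, which may overlap. A sum of trees with $k$ leaves in total has $k_{\rm ens}\le k$. Requiring the rectangles to form a partition, a decision tree, or a recursive dyadic partition defines $k_{\rm all}$, $k_{\rm tree}$ and $k_{\rm rdp}$. Hence
$$k_{\rm ens}\le k_{\rm all}\le k_{\rm tree}\le k_{\rm rdp}.$$

Our measure of complexity allows a separate ensemble in each block of a partition:
$$\psi(k)=k\{\log N+(\log k)^{d-1}\},\qquad\mathrm{Comp}(\theta)=\min_\Pi\sum_{R\in\Pi}\psi\big(k_{\rm ens}(\theta_R)\big).$$
The minimum is over all partitions of $L_{d,n}$ into rectangles. The trivial partition and a partition realizing $k_{\rm all}$ give
$$\mathrm{Comp}(\theta)\le\min\big\{\psi(k_{\rm ens}(\theta)),\ k_{\rm all}(\theta)\log N\big\}.\tag{1.2}$$

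### 1.2. Description of the Estimator

The estimator uses adaptively chosen wavelets in the first $d-1$ coordinates and polynomials on intervals in the last. This resembles the range tree of Bentley (1980). All choices are made fractionally.

**Splits and chains.** Each positive integer $t$ is the midpoint of exactly one dyadic interval $D_t=(t-2^s,t+2^s]$, where $2^s$ is the largest power of two dividing $t$. Dyadic intervals may extend beyond $n$.

A *split* is a pair $\nu=(I,t)$ such that $t$ cuts $I$. Its *children* are the two to four intervals obtained by dividing $I$ at $t$ and at those endpoints of $D_t$ that cut $I$. Its *cost* $\gamma(\nu)$ is the least integer $\gamma\ge0$ with $2^\gamma|D_t|\ge|I|$. In particular $\gamma(\nu)\le h$. Set
$$M_I=\mathbb R^I\ominus\mathcal F_I,\qquad H_\nu=\Big(\bigoplus_{I'\text{ child of }\nu}\mathcal F_{I'}\Big)\ominus\mathcal F_I.$$
Then we have the orthogonal decomposition
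$$M_I=H_\nu\oplus\bigoplus_{I'\text{ child of }\nu}M_{I'}.\tag{1.3}$$
The $H_\nu$ are unbalanced piecewise polynomial wavelet spaces, as in Alpert (1993) and Girardi and Sweldens (1997).

A *chain* in an interval $K$ is a possibly empty sequence of splits of subintervals of $K$, of total cost at most $h$, in which each split after the first splits a child of its predecessor. Its *exits* are the children of its splits that are not themselves split in the chain. The empty chain has the single exit $K$.

**Pieces.** A *label* is a split or an interval. For an interval $K$ we write $H_K=\mathcal F_K$. A *channel* is a tuple of labels $Q=(q_1,\dots,q_{d-1})$, and $H_Q=\bigotimes_iH_{q_i}$. Note that $\dim H_Q\le C$. There are two kinds of *pieces* $b$, each carrying subspaces $F_b\subset E_b\subset\mathbb R^{L_{d,n}}$.

- A *fitting piece* consists of a channel $Q$, an interval $A$, and one endpoint of $A$, called the anchor. Here
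$$E_b=H_Q\otimes\mathbb R^A,\qquad F_b=H_Q\otimes\mathcal F_A.$$
The *group* $g(Q,a,\epsilon,j)$ consists of the fitting pieces with channel $Q$ and anchor $a$ for which $A$ lies on side $\epsilon\in\{\text{left},\text{right}\}$ of $a$ and $2^j\le|A|<2^{j+1}$.

- A *null piece* consists of a rectangle $R=\prod_iK_i$, an index $1\le i<d$, labels $q_1,\dots,q_{i-1}$ and an interval $I$. Here $F_b=\{0\}$ and
$$E_b=H_{q_1}\otimes\dots\otimes H_{q_{i-1}}\otimes M_I\otimes\mathbb R^{K_{i+1}}\otimes\dots\otimes\mathbb R^{K_d}.$$

**Templates.** Pieces are paid for in batches. A *template* $\tau$ consists of

- a rectangle $R=\prod_iK_i$ and an integer $1\le\ell\le3dh$;
- for each $i<d$, a chain $\mathcal C_i$ in $K_i$ with at most $\ell$ splits;
- an anchor $a\in\{0,\dots,n\}$, a side $\epsilon$, and a set $\Sigma\subset\{0,\dots,h\}$ with $|\Sigma|\le4\ell$.

Let $\mathcal C_i^+$ be the list consisting of $K_i$ followed by the splits of $\mathcal C_i$. The *null pieces of $\tau$* are those with rectangle $R$, any index $i<d$, labels $q_l\in\mathcal C_l^+$ for $l<i$, and $I$ an exit of $\mathcal C_i$.

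The *channels of $\tau$* are the elements of $\prod_{i<d}\mathcal C_i^+$. A *row* is obtained by fixing $q_2,\dots,q_{d-1}$ and letting $q_1$ run through $\mathcal C_1^+$ in order. A *staircase* $B$ on a row is a nondecreasing map from a possibly empty subset of that row into $\Sigma$. The pair $(\tau,B)$ *covers* the groups $g(Q,a,\epsilon,B(Q))$, for $Q$ in the domain of $B$.

**The program.** Let $\mathcal K$ be the polytope of nonnegative weights $x_b,z_\tau,w_{\tau,B}$ with $z_\tau\le1$ and
$$\sum_bx_bO_{E_b}=\mathrm{Id},\tag{1.4}$$
$$\begin{aligned}
x_b&\le\sum_{\tau:\ b\text{ is a null piece of }\tau}z_\tau&&\text{for every null piece }b,\\
\sum_{b\in g}x_b&\le\sum_{(\tau,B)\text{ covering }g}w_{\tau,B}&&\text{for every group }g,\\
\sum_{B\text{ on the row}}w_{\tau,B}&\le z_\tau&&\text{for every row of every }\tau.
\end{aligned}\tag{1.5}$$
Define
$$f_x=\sum_bx_bO_{F_b}y,\qquad\mathrm{pen}(z)=\sum_\tau z_\tau\,(h+\ell_\tau^{d-1}).$$
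The *Fractional Range Tree* (FRT) estimator is $\hat\theta_\lambda=f_{\hat x}$, where $(\hat x,\hat z,\hat w)$ minimizes
$$\frac12\|y-f_x\|^2+\frac12\sum_bx_b\|O_{E_b}y-O_{F_b}y\|^2+\lambda\,\mathrm{pen}(z)\tag{1.6}$$
over $\mathcal K$. The polytope is bounded, and it is nonempty by Proposition 5.1. The fit is unique by strict convexity in $f_x$.

Averaging the two losses in (1.6) is the idea of $Q$-aggregation (Dai, Rigollet and Zhang, 2012; Bellec, 2018). Bellec and Tsybakov (2015) used it for univariate piecewise constant signals.

### 1.3. FRT is computable in polynomial time

**Lemma 1.1.** *There are at most $N^C$ pieces, templates and staircases. For rational $y$ and $\lambda$, the estimator $\hat\theta_\lambda$ can be computed in time polynomial in $N$ and the input length.*

Section 2 states the oracle bound and Section 3 gives its applications. Section 4 discusses limitations. The proofs are in Section 5, with two auxiliary lemmas in Section 6.

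## 2. Oracle risk bound for FRT

**Theorem 2.1.** *Fix $d\ge2$ and $r\ge0$. There is $C=C(d,r)$ such that, for all $\lambda\ge C\sigma^2$ and all $\theta^*\in\mathbb R^{L_{d,n}}$,*
$$\mathrm{MSE}(\hat\theta_\lambda,\theta^*)\le\inf_{\theta\in\mathbb R^{L_{d,n}}}\left[\frac{\|\theta-\theta^*\|^2}N+C\lambda\,\frac{\mathrm{Comp}(\theta)}N\right].$$

We make three comments on this result.

- The bound of Chatterjee and Goswami for ORT has complexity term of order $\sigma^2k_{\rm tree}(\theta)\log N/N$ and a leading constant above one. By (1.2), FRT with $\lambda\asymp\sigma^2$ satisfies that bound, and the one for Dyadic CART, up to a factor depending on $d,r$ in the complexity term. Proposition 3.2 shows that these two estimators do not satisfy Theorem 2.1.

- The partition in $\mathrm{Comp}$ need not be hierarchical. The efficient methods of Diakonikolas, Li and Voloshinov (2020) and Chatterjee and Goswami (2022) also handle nonhierarchical partitions, with additional logarithmic factors.

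- The proof places an ensemble of size $k$ in an orthogonal sum of $O(k\log^{d-1}(ek))$ small subspaces. Selecting these separately would cost $\log N$ each. Instead, we arrange them into $O(k)$ templates, each described by $O(\log N)$ bits. Penalizing a batch by its description length is familiar from structured sparsity (Huang, Zhang and Metaxas, 2011). The main new step is Proposition 5.1, which shows that so few templates suffice.

## 3. Results for tree ensembles

In this section $\lambda=C\sigma^2$ with $C$ large enough.

### 3.1. Arbitrary ensembles

**Corollary 3.1.** *If $k_{\rm ens}(\theta^*)\le k$, then*
$$\mathrm{MSE}(\hat\theta_\lambda,\theta^*)\le C\sigma^2\,\frac kN\,\{\log N+(\log k)^{d-1}\}.$$

This follows from Theorem 2.1 and (1.2). For Gaussian noise and $1\le k\le N$, the standard lower bound for sparse means (see Birgé and Massart, 2001) is
$$\inf_{\tilde\theta}\sup_{\|\theta^*\|_0\le k}\mathrm{MSE}(\tilde\theta,\theta^*)\ge c\,\sigma^2\frac kN\log\frac{eN}k.\tag{3.1}$$
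An array with at most $k$ nonzero entries has $k_{\rm ens}\le k$. Hence **for $d\ge3$, FRT is minimax rate optimal simultaneously for all $k\le\exp\{(\log N)^{1/(d-1)}\}$.** For $d=2$ the same holds for all $k\le N^{1-\varepsilon}$, with $\varepsilon>0$ fixed.

Neither partitioning nor Haar coefficient selection has this property.

**Proposition 3.2.** *Let $r=0$ and let $Z$ be standard Gaussian.*

*(a) Suppose $\tilde\theta$ fits block means on a data dependent rectangular partition, as Dyadic CART and ORT do under any tuning. For $d\le k\le dn$,*
$$\sup_{k_{\rm ens}(\theta^*)\le k}\mathrm{MSE}(\tilde\theta,\theta^*)\ge\sigma^2\lfloor k/d\rfloor^d/N.$$

*(b) Suppose $n=2^h$ and $\tilde\theta$ keeps a data dependent set of tensor Haar coefficients of $y$ and discards the others. Then*
$$\sup_{k_{\rm ens}(\theta^*)=1}\mathrm{MSE}(\tilde\theta,\theta^*)\ge\sigma^2(h+1)^d/N.$$

### 3.2. Ensembles of fat rectangles

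A rectangle is $\alpha$-fat if its longest side is at most $\alpha$ times its shortest side.

**Theorem 3.3.** *Suppose $\theta^*$ has a representation (1.1) with $\alpha$-fat rectangles, and each lattice point lies in at most $T$ of them, where $1\le T\le k$. Then*
$$\mathrm{MSE}(\hat\theta_\lambda,\theta^*)\le C_{d,r,\alpha}\,\sigma^2\,\frac kN\,\{\log N+(\log T)^{d-1}\}.$$

This class also contains the $k$-sparse arrays. By (3.1), the bound is minimax rate optimal when $k\le N^{1-\varepsilon}$ and $(\log T)^{d-1}\le\log N$, for fixed $\alpha$ and $\varepsilon>0$. The estimator does not use $k$, $T$ or $\alpha$.

## 4. Concluding Remarks

- For $d\ge3$ and $k$ a power of $N$, Corollary 3.1 exceeds the minimax rate by a factor of order $(\log N)^{d-2}$. We do not know whether a polynomial time estimator can remove this factor. We have also not replaced $\log N$ by $\log(eN/k)$, which matters when $k=N^{1-o(1)}$.
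- The polynomial in Lemma 1.1 has a large degree, which grows with $d$. FRT as defined here is much slower than ORT, and its output need not be a small ensemble.
- The proofs use the product structure of the lattice, and the tuning requires an upper bound on $\sigma$.

## 5. Proofs

### 5.1. Proof of Lemma 1.1

Given $I$, the integers $t$ for which $(I,t)$ has cost at most $\gamma$ are multiples of a common power of two that is at least $2^{-\gamma-1}|I|$. There are at most $2^{\gamma+1}$ of them.

Consider a chain of length $s$. Its first interval has at most $n^2$ choices, and its sequence of costs has at most $\binom{h+s}s$ choices. Given these, its children and split points have at most $8^s2^h$ choices. Thus there are at most $e^{Ch}$ chains of length at most $3dh$, and at most $e^{Ch}$ templates.

A row has at most $\ell+1$ channels. Choosing a domain and then a nondecreasing sequence shows that it has at most
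$$2^{\ell+1}\,2^{\ell+1+4\ell}=2^{6\ell+2}\tag{5.1}$$
staircases. A piece is specified by $O(d)$ integers in $\{0,\dots,n\}$. All these objects can be listed in polynomial time.

The projections $O_{E_b}$ and $O_{F_b}$ are rational matrices computable in polynomial time. So (1.6) is a rational convex quadratic program of polynomial size. Such programs can be solved exactly in polynomial time (Kozlov, Tarasov and Khachiyan, 1980). ∎

### 5.2. Representing an ensemble by few templates

**Proposition 5.1.** *For every $\theta$ there is $(x^0,z^0,w^0)\in\mathcal K$, with $x^0$ the indicator of a set $\mathcal B$ of pieces, such that*
$$\mathbb R^{L_{d,n}}=\bigoplus_{b\in\mathcal B}E_b\ \text{ orthogonally},\qquad\theta\in\bigoplus_{b\in\mathcal B}F_b,\qquad\mathrm{pen}(z^0)\le C\,\mathrm{Comp}(\theta).$$

*Proof.* Fix a block $R=\prod_iK_i$ of an optimal partition and put $k=k_{\rm ens}(\theta_R)$. We construct pieces whose spaces $E_b$ orthogonally decompose the arrays supported on $R$, and whose spaces $F_b$ together contain $\theta_R$. We also construct weights satisfying (1.5) with penalty at most $C\psi(k)$. Different blocks use different pieces and templates, so summing over the blocks proves the proposition.

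Write $\theta_R$ as in (1.1), with $R_m=\prod_i(a_{mi},b_{mi}]\subset R$. Let $K_d=(a_0,b_0]$, and define
$$P=\bigcup_{m\le k}\Big(\prod_{i<d}\{a_{mi},b_{mi}\}\Big)\times\{a_0,a_{md},b_{md},b_0\},\qquad\ell=\lfloor\log_2|P|\rfloor+1.$$
Then $|P|\le2^{d+1}k$. Also $|P|\le(n+1)^d$, so $\ell\le3dh$.

**Step 1: shallow trees.** Fix $i<d$. Let $\mu(I)$ be the number of $p\in P$ for which $p_i$ cuts $I$. Starting from $K_i$, split each interval $I$ with $\mu(I)>0$ as follows. Take a smallest dyadic interval $D$ that is cut by more than half of those $\mu(I)$ points. One exists, because $(0,2^h]$ is cut by all of them. Use the split $(I,t)$, where $t$ is the midpoint of $D$. This is a one dimensional form of the centroid shrink of Arya et al. (1998).

The integer $t$ does cut $I$. Otherwise all the points cutting $I$ would lie strictly on one side of $t$, and a half of $D$ would contradict minimality.

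Every child $I'$ has $\mu(I')\le\mu(I)/2$. For a child inside a half of $D$, this follows from minimality. A child outside $D$ is cut only by points that do not cut $D$.

The *$i$th path* of $p\in P$ is the sequence of splits in this tree whose intervals are cut by $p_i$. By the halving property it has at most $\ell$ splits.

**Step 2: paths are cheap on average.** For a split $\nu=(I,t)$ of the tree write $\mu(\nu)=\mu(I)$. Write $\nu'\preceq\nu$ if $\nu'$ is $\nu$ or a descendant of it. We claim that
$$\sum_{\nu'\preceq\nu}\gamma(\nu')\mu(\nu')\le2\mu(I)\log_2|I|\le2h\,\mu(\nu).\tag{5.2}$$
Put $\gamma=\gamma(\nu)$. In the sum $\sum_{I'}\mu(I')\log_2|I'|$ over the children of $\nu$, each point cutting $I$ contributes at most $\log_2|I|$. If $\gamma\ge1$, then $1\le|D_t|/2<2^{-\gamma}|I|$. So each point that also cuts $D_t$ contributes at most $\log_2|I|-\gamma$. These points are a majority, and therefore
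$$\sum_{I'}\mu(I')\log_2|I'|\le\mu(I)\log_2|I|-\tfrac12\gamma\,\mu(I).$$
This also holds when $\gamma=0$. Induction from the leaves gives (5.2).

Let $\Gamma_i(p)$ be the total cost of the $i$th path of $p$. Expanding the power and applying (5.2) $d-1$ times,
$$\sum_{p\in P}\Gamma_i(p)^{d-1}\le(d-1)!\sum_{\nu_{d-1}\preceq\dots\preceq\nu_1}\gamma(\nu_1)\cdots\gamma(\nu_{d-1})\,\mu(\nu_{d-1})\le(d-1)!\,(2h)^{d-1}|P|.$$

Divide each path greedily into consecutive chains, each of cost at most $h$. An empty path gives one empty chain. Two consecutive chains have total cost above $h$, so the $i$th path of $p$ gives at most $1+2\Gamma_i(p)/h$ chains. The number of ways to choose a point $p$ and one of its chains in each coordinate is therefore at most
$$\sum_{p\in P}\prod_{i<d}\Big(1+\frac{2\Gamma_i(p)}h\Big)\le\sum_{i<d}\sum_{p\in P}\Big(1+\frac{2\Gamma_i(p)}h\Big)^{d-1}\le C|P|.\tag{5.3}$$

**Step 3: few scales in the last coordinate.** Let $U=\{p_d:p\in P\}$. For $a\in U$ and $j\in\mathbb Z$, let $\rho_j(a)$ be the number of elements of $U$ within distance $2^j$ of $a$. Set
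$$\Sigma(a)=\{0\le j\le h:\rho_{j+2}(a)\ge2\rho_{j-2}(a)\}.$$
The counts are nondecreasing in $j$ and lie between $1$ and $|P|$. So each residue class modulo $4$ contains at most $\log_2|P|$ elements of $\Sigma(a)$, and $|\Sigma(a)|\le4\ell$. Moreover,
$$a,a'\in U,\quad2^j\le|a-a'|<2^{j+1}\quad\Longrightarrow\quad j\in\Sigma(a)\cup\Sigma(a').\tag{5.4}$$
Indeed, the balls of radius $2^{j-2}$ about $a$ and $a'$ are disjoint, and both lie within distance $2^{j+2}$ of either center. The center with the smaller count thus has $j$ in its set. Charging the smaller side in this way is familiar from well separated pair decompositions (Callahan and Kosaraju, 1995).

We now select the templates
$$(R,\ell,\mathcal C_1,\dots,\mathcal C_{d-1},p_d,\epsilon,\Sigma(p_d)),$$
for every $p\in P$, every choice of one chain $\mathcal C_i$ from each path of $p$, and both sides $\epsilon$. Give these weight $z^0_\tau=1$ and all others weight zero. By (5.3), the penalty is at most $Ck(h+\ell^{d-1})\le C\psi(k)$.

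**Step 4: the pieces.** Say that $p$ *reaches* a label in coordinate $i$ if that label is $K_i$ or lies on the $i$th path of $p$. Call $(q_1,\dots,q_i)$ *active* if some $p\in P$ reaches all its entries. The empty tuple is active.

Let $(q_1,\dots,q_{i-1})$ be active, with $i<d$, and let $P'$ be the set of points reaching it. Applying (1.3) along the $i$th paths of the points of $P'$ gives
$$\mathbb R^{K_i}=\bigoplus_{q_i\text{ reached by a point of }P'}H_{q_i}\ \oplus\ \bigoplus_IM_I.\tag{5.5}$$
Here $I$ runs over the maximal intervals of the $i$th tree that are cut by no point of $P'$. For each such $I$, put the null piece $(R,i,q_1,\dots,q_{i-1},I)$ in $\mathcal B$.

This null piece belongs to a selected template. If $I=K_i$, every $p\in P'$ has an empty $i$th path, whose exit is $I$. Otherwise $I$ is a child of a split on the path of some $p\in P'$. As $p_i$ does not cut $I$, it is an exit of the chain containing that split. In both cases $p$ also reaches $q_1,\dots,q_{i-1}$. This proves the first constraint in (1.5).

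Applying (5.5) successively for $i=1,\dots,d-1$ decomposes the arrays supported on $R$ into these null pieces and the spaces $H_Q\otimes\mathbb R^{K_d}$, for active channels $Q$. For such a channel let
$$U_Q=\{p_d:p\in P\text{ reaches }Q\}.$$
This set contains $a_0$ and $b_0$, so the gaps between its consecutive elements partition $K_d$. By (5.4), each gap $A$ has an endpoint $a$ with $\lfloor\log_2|A|\rfloor\in\Sigma(a)$. Choose one such endpoint and put the fitting piece $(Q,A,a)$ in $\mathcal B$. The spaces $E_b$ now form the required orthogonal decomposition.

**Step 5: the staircases.** Consider a selected template, arising from $p$, and one of its rows. Every channel $Q$ in the row has $p_d\in U_Q$. The sets $U_Q$ decrease along the row. Hence the gap adjacent to $p_d$ on side $\epsilon$, if there is one, can only grow. Let $B(Q)$ be the integer part of the base two logarithm of its length, whenever this number lies in $\Sigma(p_d)$. Then $B$ is a staircase. Give it weight one, and give the other staircases on the row weight zero.

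Each group contains at most one of the chosen fitting pieces. Given a chosen piece $(Q,A,a)$, take $p$ reaching $Q$ with $p_d=a$. One of the templates selected for $p$ contains $Q$ and has the correct side. Its staircase on the row of $Q$ covers the group of this piece. The other two constraints in (1.5) follow.

**Step 6: the signal lies in the fitted space.** By linearity it suffices to consider $f_1\otimes\dots\otimes f_d$ with $f_i\in\mathcal F_{(a_{mi},b_{mi}]}$. If neither $a_{mi}$ nor $b_{mi}$ cuts $I$, then $f_i$ is a polynomial on $I$, so $f_i\perp M_I$. By (1.3), for $i<d$ the vector $f_i$ lies in the sum of $H_{K_i}$ and the spaces $H_\nu$ along the paths of these two endpoints.

The tensor product therefore lies in the sum of the spaces $H_Q\otimes f_d$, over channels $Q$ reached by a corner of $R_m$. For each such $Q$, both $a_{md}$ and $b_{md}$ belong to $U_Q$. So $f_d$ is a polynomial on each gap of $U_Q$, as required. ∎

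### 5.3. Controlling the noise

For a fixed array $v$ define
$$\xi_b(Z)=\sup_{u\in F_b}\Big\{2\sigma\langle Z,u-O_{E_b}v\rangle-\tfrac14\|u-O_{E_b}v\|^2\Big\},\qquad\Psi_v(Z)=\max_{\mathcal K}\Big\{\sum_bx_b\xi_b(Z)-\lambda\,\mathrm{pen}(z)\Big\}.$$

**Proposition 5.2.** *If $\lambda\ge C\sigma^2$, then $\mathbb E\Psi_v(Z)\le200\sigma^2$ for every fixed $v$.*

*Proof.* The function $\Psi_v$ is convex and has at most quadratic growth. By Lemma 6.1 we may replace $Z$ by $5G$, with $G$ standard Gaussian. Rescaling $u$ gives $\xi_b(5G)=200\sigma^2\eta_b$, where
$$\eta_b=\sup_{u\in F_b}\Big\{\langle G,u-O_{E_b}v'\rangle-\tfrac12\|u-O_{E_b}v'\|^2\Big\},\qquad v'=\frac v{20\sigma}.$$
The variable $\eta_b$ depends on $G$ only through $O_{E_b}G$.

For a null piece, $\mathbb Ee^{\eta_b}=1$, and so $\mathbb Ee^{(\eta_b)_+}\le2$.

For a group $g$ with channel $Q$, put $\eta_g=\max_{b\in g}(\eta_b)_+$, with value zero if $g$ is empty. An orthonormal basis of $H_Q$ separates each $\eta_b$ into $\dim H_Q\le C$ univariate terms with independent noise. Applying Lemma 6.2 to each term gives $\mathbb Ee^{c\eta_g}\le C$. We may assume $c\le1$.

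For a template $\tau$ define
$$X_\tau=\sum_{b\text{ null piece of }\tau}(\eta_b)_+,\qquad Y_\tau=\sum_{\text{rows of }\tau}\ \max_{B\text{ on the row}}\ \sum_{g\text{ covered by }(\tau,B)}\eta_g.$$
The constraints (1.5) give $\sum_bx_b\eta_b\le\sum_\tau z_\tau(X_\tau+Y_\tau)$ on $\mathcal K$.

In each coordinate, the spaces $H_q$ for $q\in\mathcal C_i^+$ and the spaces $M_I$ for exits $I$ are mutually orthogonal, by (1.3). Hence the null pieces of $\tau$ have mutually orthogonal spaces $E_b$, and their variables $\eta_b$ are independent. There are at most $C\ell^{d-1}$ of them, so $\mathbb Ee^{cX_\tau}\le e^{C\ell^{d-1}}$.

The spaces $H_Q\otimes\mathbb R^n$ of distinct channels of $\tau$ are also orthogonal. Thus the rows are independent, and so are the terms within any one staircase. Bounding each maximum of exponentials by their sum and using (5.1),
$$\mathbb Ee^{cY_\tau}\le\big(2^{6\ell+2}C^{\ell+1}\big)^{(\ell+1)^{d-2}}\le e^{C\ell^{d-1}}.$$

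Put $\kappa=\lambda/(200\sigma^2)$. Using $0\le z_\tau\le1$, the bound $s_+\le(2/c)e^{cs/2}$, and the Cauchy–Schwarz inequality,
$$\frac{\mathbb E\Psi_v(5G)}{200\sigma^2}\le\sum_\tau\mathbb E\big(X_\tau+Y_\tau-\kappa(h+\ell_\tau^{d-1})\big)_+\le\frac2c\sum_\tau\exp\Big\{C\ell_\tau^{d-1}-\frac{c\kappa}2(h+\ell_\tau^{d-1})\Big\}.$$
There are at most $e^{Ch}$ templates. So the last expression is at most one once $\kappa$ exceeds a constant depending on $d,r$. ∎

### 5.4. Proof of Theorem 2.1

Fix $\theta$ and take $(x^0,z^0,w^0)$ from Proposition 5.1. Put
$$S=\bigoplus_{b\in\mathcal B}F_b,\qquad v=O_S\theta^*,\qquad f_0=f_{x^0}=v+\sigma O_SZ.$$
The array $v$ is deterministic, and $\|v-\theta^*\|\le\|\theta-\theta^*\|$. At the point $(x^0,z^0,w^0)$ the objective (1.6) equals $\|y-f_0\|^2+\lambda\,\mathrm{pen}(z^0)$.

Write $\hat\theta=\hat\theta_\lambda$ and $\Delta(u)=\sum_b\hat x_b\|O_{F_b}y-O_{E_b}u\|^2$. By (1.4),
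$$\Delta(u)=\sum_b\hat x_b\|O_{F_b}y\|^2-2\langle\hat\theta,u\rangle+\|u\|^2.$$
Hence $\Delta(u)-\|\hat\theta-u\|^2$ does not depend on $u$.

The objective is $\frac12\|y-f_x\|^2$ plus a linear function. First order optimality therefore shows that its value at $(x^0,z^0,w^0)$ exceeds its minimum by at least $\frac12\|\hat\theta-f_0\|^2$. Substituting $\Delta(y)=\Delta(f_0)+\|\hat\theta-y\|^2-\|\hat\theta-f_0\|^2$, we obtain
$$\|y-\hat\theta\|^2+\tfrac12\Delta(f_0)+\lambda\,\mathrm{pen}(\hat z)\le\|y-f_0\|^2+\lambda\,\mathrm{pen}(z^0).$$
Since $y=\theta^*+\sigma Z$, this reads
$$\|\hat\theta-\theta^*\|^2\le\|f_0-\theta^*\|^2+2\sigma\langle Z,\hat\theta-f_0\rangle-\tfrac12\Delta(f_0)+\lambda\,\mathrm{pen}(z^0)-\lambda\,\mathrm{pen}(\hat z).\tag{5.6}$$

Let $W=\sigma^2\|O_SZ\|^2=\|f_0-v\|^2$. Then
$$\|f_0-\theta^*\|^2=\|v-\theta^*\|^2+W,\qquad2\sigma\langle Z,\hat\theta-f_0\rangle=2\sigma\langle Z,\hat\theta-v\rangle-2W.$$
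By (1.4) we also have $\Delta(v)\le2\Delta(f_0)+2W$. Substitute these three relations in (5.6). The multiples of $W$ add up to $-W/2$ and may be dropped. Using (1.4) once more,
$$2\sigma\langle Z,\hat\theta-v\rangle-\tfrac14\Delta(v)\le\sum_b\hat x_b\,\xi_b(Z).$$
Consequently
$$\|\hat\theta-\theta^*\|^2\le\|\theta-\theta^*\|^2+\lambda\,\mathrm{pen}(z^0)+\Psi_v(Z).$$
Take expectations and apply Propositions 5.1 and 5.2. The remainder $200\sigma^2$ is absorbed because $\mathrm{Comp}(\theta)\ge\log N\ge1$. ∎

### 5.5. Proof of Proposition 3.2

(a) Let $m=\lfloor k/d\rfloor$ and $\theta^*(i_1,\dots,i_d)=t\sum_l\lceil mi_l/n\rceil$. Then $k_{\rm ens}(\theta^*)\le dm\le k$. Let $S_0$ be the space of arrays constant on the $m^d$ cells of the associated grid.

If a selected block meets two grid cells, it contains adjacent points at which $\theta^*$ differs by $t$. The squared error is then at least $t^2/2$. Otherwise the selected partition refines the grid, and the squared error is at least $\sigma^2\|O_{S_0}Z\|^2$. Hence
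$$\mathbb E\|\tilde\theta-\theta^*\|^2\ge\mathbb E\min\{t^2/2,\ \sigma^2\|O_{S_0}Z\|^2\},$$
which tends to $\sigma^2m^d$ as $t\to\infty$.

(b) Let $\theta^*$ have a single nonzero entry $t>0$. It has $(h+1)^d$ nonzero Haar coefficients, each of magnitude at least $t/\sqrt N$. Discarding any of them costs at least $t^2/N$. Keeping all of them costs at least the squared norm of their noise. Let $t\to\infty$ as in (a). ∎

### 5.6. Proof of Theorem 3.3

We bound $\mathrm{Comp}(\theta^*)$ by a quadtree argument in the spirit of de Berg (1995). Consider the tree of dyadic cubes in $(0,2^h]^d$. Let $s_m$ be the least power of two not smaller than the longest side of $R_m$. For each $m$, place a mark on each dyadic cube of side $s_m$ that meets $R_m$. There are at most $2^dk$ marks.

Working upward, select a cube whenever its subtree contains at least $T$ marks outside the subtrees of previously selected cubes. At most $2^dk/T$ cubes are selected. Add their least common ancestors and the root, obtaining a set $X$ with $|X|\le Ck/T$.

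Let $V\notin X$ be a child of a cube in $X$. Since $X$ is closed under least common ancestors, its members inside $V$ have at most one maximal element $V'$. Put $V'=\varnothing$ if there is none. The regions $V\setminus V'$, together with the unit cubes in $X$, partition $(0,2^h]^d$. There are at most $Ck/T$ regions, and each is a disjoint union of at most $2d$ rectangles.

A unit cube meets at most $T$ of the $R_m$. Now consider a region $V\setminus V'$, where $V$ has side $s$, and a rectangle $R_m$ meeting it.

- If $s_m\le s$, then $R_m$ has a mark on a cube contained in $V$ but not in $V'$. There are fewer than $T$ such marks, because $V$ was not selected.
- If $s_m>s$, all sides of $R_m$ exceed $s/\alpha$. So $R_m$ covers at least $(s/\alpha)^d$ points of the cube of side $3s$ concentric with $V$. There are at most $(3\alpha)^dT$ such rectangles.

Intersecting with $L_{d,n}$ gives a partition into at most $Ck/T$ rectangles, on each of which $k_{\rm ens}(\theta^*_R)\le(1+(3\alpha)^d)T$. Thus $\mathrm{Comp}(\theta^*)\le C_{d,\alpha}k\{\log N+(\log T)^{d-1}\}$, and Theorem 2.1 applies. ∎

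## 6. Auxiliary Results

The first lemma is a standard comparison; see Ledoux and Talagrand (1991, Chapter 4) for closely related statements.

**Lemma 6.1.** *If $\Phi$ is convex with at most quadratic growth and $G$ is standard Gaussian, then $\mathbb E\Phi(Z)\le\mathbb E\Phi(5G)$.*

*Proof.* For $t\ge0$,
$$\mathbb E(\pm Z_i-t)_+\le\int_t^\infty e^{-s^2/2}ds\le\sqrt{\pi/2}\,e^{-t^2/2}\le4\,\mathbb E[G_i\mathbf 1_{G_i\ge t}]\le\mathbb E(5G_i-t)_+.$$
Both $Z_i$ and $5G_i$ have mean zero. A convex function on $\mathbb R$ is an affine function plus a positive mixture of the functions $s\mapsto(\pm s-t)_+$ with $t\ge0$. This proves the claim for one coordinate. By independence, the coordinates can be replaced one at a time. ∎

Below, a subscript on a norm or inner product restricts the sum to the indicated set.

**Lemma 6.2.** *Let $G\in\mathbb R^n$ be standard Gaussian and let $v\in\mathbb R^n$ be fixed. Let $\mathcal A$ be a nonempty family of intervals with a common left endpoint, or a common right endpoint, and with lengths in $[2^j,2^{j+1})$. Then*
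$$\eta=\max_{A\in\mathcal A}\ \sup_{u\in\mathcal F_A}\Big(\langle G,u-v\rangle_A-\tfrac12\|u-v\|_A^2\Big)_+$$
*satisfies $\mathbb Ee^{c\eta}\le C$, with $c,C$ depending only on $r$.*

*Proof.* The intervals are nested. Let $J$ be the smallest and $\bar J$ the largest, so $|\bar J|\le2|J|$. If $|J|\le r$, then $\eta\le\frac12\|G\|^2_{\bar J}$ and the claim follows. Assume $|J|\ge r+1$.

We first show that every polynomial $u$ of degree at most $r$ satisfies
$$\|u\|_{\bar J}\le C\|u\|_J.\tag{6.1}$$
Put $m=\lfloor|J|/(r+1)\rfloor\ge|J|/(2r+2)$. The interval $J$ contains $m$ disjoint arithmetic progressions with $r+1$ terms and step $m$. On one of them $|u|\le\|u\|_J/\sqrt m$. The Lagrange basis polynomials of this progression are bounded by $(2|J|/m)^r\le C$ on $\bar J$. This gives (6.1).

Let $\pi$ be the least squares polynomial fit to $v$ on $J$, and put $\delta=\pi-v$ on $\bar J$. Choose polynomials $e_0,\dots,e_r$ of degree at most $r$ that are orthonormal on $J$. On $A$, write $u-v=\sum_l\beta_le_l+\delta$.

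Orthogonality on $J$ gives $\|\beta\|\le\|u-v\|_A$. Then (6.1) gives $\|\delta\|_A\le C\|u-v\|_A$. Hence, for some $c_0=c_0(r)>0$,
$$\|u-v\|_A^2\ge c_0\big(\|\beta\|^2+\|\delta\|_A^2\big).$$
Maximizing over $\beta$ yields
$$\eta\le\frac1{2c_0}\sum_{l=0}^r\max_{A\in\mathcal A}\langle G,e_l\rangle_A^2+\max_{A\in\mathcal A}\Big(\langle G,\delta\rangle_A-\frac{c_0}2\|\delta\|_A^2\Big)_+.$$
Since the intervals are nested, the maximal inequality for exponential martingales applies. The last term exceeds $s$ with probability at most $e^{-c_0s}$. Also, by (6.1),
$$\mathbb P\Big(\max_{A\in\mathcal A}\langle G,e_l\rangle_A^2>s\Big)\le2\exp\Big\{-\frac s{2\|e_l\|^2_{\bar J}}\Big\}\le2e^{-cs}.$$
Thus $\eta$ is bounded by a sum of $r+2$ variables with uniformly exponential tails. Hölder's inequality completes the proof. ∎
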